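# Subspace Clustering with Irrelevant Features in Unknown Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Dantzig selector of Qu and Xu handles irrelevant features provided that they are coordinates of the data. We ask how many irrelevant features can be tolerated once an unknown change of basis has mixed them with the true ones. For well-sampled subspaces of dimension $d$, under the usual incoherence conditions, the answer is exactly $d-1$. With $D_1<d$ arbitrary irrelevant features, a polynomial-time method recovers almost all of every cluster and mislabels no point. With $D_1=d$, no estimator can do so. For independent subspaces the method leaves at most $2D_1$ points unlabelled, and this count is exactly optimal. In that case we also determine the order of the optimal error for every $D_1$.

## 1 Introduction

In subspace clustering, one groups data points according to the low-dimensional subspaces that contain them. Sparse subspace clustering [3, 4] and thresholding [5] have strong guarantees on clean data. Later analyses cover adversarial noise of small norm and missing entries [6, 7, 8].

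Qu and Xu [1] considered $D$ true features accompanied by $D_1$ irrelevant ones of unbounded size. They use the robust inner product of [2], which drops the largest coordinatewise products. For random $d$-dimensional subspaces they tolerate about $D/d$ irrelevant features, up to logarithms. Their method is tied to the coordinate system. This forces them to assume that the clean data have small entries, and it is the obstacle they name to treating fixed subspaces. It also suggests a question: *what can be done if the irrelevant features are not coordinates?* This is the situation when each sensor records a mixture of relevant and irrelevant sources.

The closest earlier work concerns intersecting subspaces, since the observed clusters lie in subspaces that share $D_1$ directions. The affinity conditions of [4, 5] allow about $d/\log^2N$ shared directions for $N$ points. Li and Gu [9], Li, Rahmani and Li [10], and Rahmani [11] allow a constant fraction of the dimensions, or more, to be shared. These results assume either that the shared coordinates are random, or that every point has a sizeable part of its norm outside the shared directions. Irrelevant features need not satisfy either assumption.

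**Our contribution:** We let the irrelevant features have arbitrary values and directions, both chosen after seeing the clean data. We show that the threshold is exactly $D_1=d$, for efficient and inefficient estimators alike. Our method covers both random and fixed subspaces, whose dimensions may sum to far more than $D$. We also show that no rotation-invariant method can have the guarantee of [1], even with one irrelevant feature.

We build on three known tools. The first is a constrained form of the elastic net representation [12]. The second is the minimization of rank minus weight [13], whose underlying matroid polytope Hardt and Moitra [14] used for robust subspace recovery. The third is the shape interaction matrix [15]. The main new step is to turn a representation that has many false connections into weights whose minimizing set contains no false point.

## 2 Problem setup and method

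### 2.1 Notations and model

The clean matrix $A\in\mathbb R^{D\times N}$ has unit columns $a_i$. The index set $[N]$ is divided into unknown clusters $I_1,\dots,I_L$, each of size $n=\rho d\ge d$. The points of $I_l$ lie in a subspace $S_l$ of dimension $d\ge2$, with orthonormal basis $V_l$. We observe

$$X=R\begin{bmatrix}X_O\\ A\end{bmatrix},$$

where $X_O\in\mathbb R^{D_1\times N}$ is arbitrary and $R$ is an arbitrary invertible matrix. Both are unknown and may depend on $A$. The model of [1] is the case where $R$ is a permutation matrix.

We write $x_i$ for the columns of $X$. A set as a subscript selects columns or entries, and $w(T)=\sum_{j\in T}w_j$. The spectral norm is $\|\cdot\|$. The symbols $C,C_1,c_0,c_1$ denote positive universal constants, and $C,c_0$ may change between occurrences. Put $\operatorname{rk}(T)=\operatorname{rank}X_T$ and

$$\operatorname{core}(T)=\{j\in T:\operatorname{rk}(T\setminus\{j\})=\operatorname{rk}(T)\}.$$

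Thus the core is the union of the supports of the null vectors of $X_T$.

In the *semi-random model*, the subspaces are fixed and $a_i=V_ly_i$ for $i\in I_l$, where the $y_i$ are independent and uniform on the unit sphere. The columns are in random order. In the *random model*, the subspaces are also drawn uniformly and independently. The subspaces are called *independent* if their sum has dimension $Ld$.

### 2.2 Method

When $D_1<d$, an entire cluster has rank less than $2d$, while $d$ generic points from each of two clusters have rank $2d$. A set of rank below $2d$ with a nonempty core therefore certifies a piece of a cluster. The task is to find such sets.

**Stage 1 (peeling).** Start with no groups, and with unlabelled set $U=[N]$. For $i\in U$, solve

$$\min_c\|c\|_2^2\quad\text{s.t.}\quad X_Uc=x_i,\quad \|c\|_1\le\lfloor3\sqrt d\rfloor. \tag{1}$$

The coefficient $c_i$ may be nonzero. For $t\in[N]$, set $w_j=\min\{\tfrac52tc_j^2,\tfrac12\}$ and find

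$$T^*\in\arg\min_{T\subseteq U}\ \operatorname{rk}(T)-w(T). \tag{2}$$

The pair $(i,t)$ *succeeds* if $\operatorname{rk}(T^*)<2d$ and $K=\operatorname{core}(T^*)$ is nonempty. In that case remove $K$ from $U$. Add it to an existing group $F$ with $\operatorname{rk}(F\cup K)<2d$, or make it a new group if there is none. Repeat until no pair succeeds.

**Stage 2 (assignment).** This stage uses parameters $\mu,\sigma$ specified in Section 3. Freeze $U$ and the groups $F_1,F_2,\dots$ from Stage 1. Assign $j\in U$ to $F_p$ if the following program has value at most $1/8$:

$$\min_c\ \sigma^2\|c_U\|_2^2+2\rho\sum_{l\ne p}\|c_{F_l}\|_2^2\quad\text{s.t.}\quad Xc=x_j,\quad\|c\|_1\le\frac1{3\mu}. \tag{3}$$

**Stage 2′ (replacing Stage 2 for independent subspaces).** For each group $F$ and each integer $t\in[d,N]$, find

$$T^*\in\arg\min_{T\subseteq U}\ \operatorname{rk}(F\cup T)-\frac{d-1/2}{t}|T|. \tag{4}$$

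If $\operatorname{rk}(F\cup T^*)<2d$, move $T^*\cap\operatorname{core}(F\cup T^*)$ from $U$ to $F$. Repeat until nothing moves, and then freeze the groups. Call $F$ *admissible* for $j\in U$ if

$$x_j\notin\operatorname{span}\{x_i:i\notin F\cup\{j\}\}.$$

Assign $j$ when exactly one group is admissible for it.

Every step depends only on the null space of $X$, so $R$ has no effect. The method solves polynomially many convex quadratic programs and submodular minimizations. We take these, and ranks, to be computed exactly, which is possible in polynomial time on rational input. Neither $L$ nor $D_1$ has to be known.

**Success criteria:** An output is *pure* if it consists of $L$ nonempty groups with $F_l\subseteq I_l$, after renumbering. The *error* of an output is the number of unlabelled or misplaced points under the best one-to-one matching of groups to clusters.

## 3 Main Results

Call a nonempty set $T\subseteq I_l$ of size $t$ *spread* if at least $0.9t$ of its points $i$ satisfy

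$$\sum_{j\in T}\langle a_i,a_j\rangle^2\le\frac{1.1\,t}{d},\qquad \max_{H\subseteq T,\ |H|\le12d}\ \sum_{j\in H}\langle a_i,a_j\rangle^2\le\frac{t}{2500\,d}. \tag{5}$$

The following conditions involve only the clean data.

- **(A1)** Any set of at most $2d$ clean points, with at most $d$ from each cluster, is linearly independent.
- **(A2)** Points of different clusters satisfy $|\langle a_i,a_j\rangle|\le\mu$, where $0<\mu\le1/(300\sqrt d)$.
- **(A3)** For some $1\le m\le n$, every subset of a cluster with at least $m$ points is spread.
- **(A4)** The $d$ nonzero squared singular values of each $A_{I_l}$ lie in $[\rho/2,2\rho]$. Also, $\|A_T\|^2\le\sigma^2\le\rho/4$ whenever $T\subseteq I_l$ and $|T|\le m$.

**Theorem 1** (Deterministic model). *Assume (A1)–(A4) and $D_1<d$, and let $q=\lfloor1/(\mu^2d)\rfloor$. For every $X_O$ and $R$, Stages 1 and 2 give a pure output. Each cluster has fewer than $m$ unlabelled points, and any collection of at most $q$ clusters has at most $72\sigma^2D_1$. If $q\ge64D_1$, the whole data set has at most $72\sigma^2D_1$ unlabelled points.*

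In the random model, put $\kappa=\sqrt{d\log N/D}$. In the semi-random model, put $\kappa=\alpha\log N$, where $\alpha>0$ bounds the affinities $\|V_l^\top V_p\|_F/\sqrt d$ for $l\neq p$.

**Theorem 2** (Random and semi-random models). *Suppose $\kappa\le c_0$ and $C\le\rho\le e^{c_0\sqrt d}$. In the semi-random model, suppose also that $S_l\cap S_p=\{0\}$ for $l\ne p$. Take $\mu=10\kappa/\sqrt d$ and $\sigma^2=C\log\rho$. With probability at least $1-N^{-1}-CL\rho^{-d}$, the following holds for all $D_1<d$, $X_O$ and $R$.*

*Stages 1 and 2 give a pure output with at most $C\min\{d,D_1\log\rho\}$ unlabelled points in each cluster. If also $D_1\le c_0/\kappa^2$, there are at most $CD_1\log\rho$ unlabelled points in total.*

For independent subspaces we need neither an angle condition nor an upper bound on $\rho$.

**Theorem 3** (Independent subspaces). *Consider the semi-random model with independent subspaces and $\rho\ge C$. With probability at least $1-CL\rho^{-d}$, the following hold for all $X_O$ and $R$.*

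*(a) If $D_1<d$, Stages 1 and 2′ give a pure output with at most $2D_1$ unlabelled points in total.*

*(b) For every $D_1$, a polynomial-time thresholding method has error at most $C\rho D_1$.*

**Theorem 4** (Lower bounds). *Fix any $L\ge2$ subspaces in the semi-random model. In each case below, there is a randomized choice of $X_O$ and of an orthogonal $R$ for which the conclusion holds for every estimator, even one that knows the subspaces.*

*(a) Let $D_1\ge d$ and $h=\min\{\lfloor D_1/d\rfloor,\lfloor L/2\rfloor\}$. With probability at least $1/2$, every matching leaves at least $h\lfloor n/2\rfloor$ points of $I_1\cup\dots\cup I_{2h}$ unlabelled or misplaced.*

*(b) Let $1\le D_1\le n/2$. The error is at least $D_1$ with probability at least $1/2$. A pure output with fewer than $2D_1$ unlabelled points occurs with probability at most $1/2$.*

**Remark 1.** At $D_1=d-1$, Theorem 2 recovers all but an $O(1/\rho)$ fraction of every cluster. At $D_1=d$, about a quarter of the points of two clusters are lost, however large $\rho$ and $D$ are. For independent subspaces, the optimal error has order $D_1$ when $D_1<d$, and order $\min\{\rho D_1,N\}$ when $D_1\ge d$.

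**Remark 2.** In the random model, the two conditions on $\kappa$ read $d\lesssim D/\log N$ and $D_1\lesssim D/(d\log N)$. For fixed $\rho$, conditions of these orders are also required in [1]. Our per-cluster guarantee needs only the first. When $d\gg\sqrt D$, it therefore covers more irrelevant features than [1], even if they are coordinates.

**Remark 3.** The subspace detection property of [1] asks that every point receive a nonzero coefficient vector supported on the other points of its cluster. With one irrelevant coordinate, any rotation-invariant method can be made to fail this with probability at least $1/2$ (Section S4). The coordinate dependence of the robust inner product is thus necessary for that guarantee.

## 4 Roadmap of the Proof

This section states the main lemmas. Complete proofs are in the supplementary material.

### 4.1 Purity

The first lemma shows that the rank test never accepts a mixed set.

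**Lemma 1.** *Assume (A1). Suppose $\operatorname{rk}(T)<2d$ and $\operatorname{core}(T)\neq\emptyset$. Then exactly one cluster has $d$ or more points in $T$. The core lies in that cluster and has more than $d$ points.*

### 4.2 Progress

The solution of (1) can put a constant fraction of its energy on wrong clusters. For a suitable pair $(i,t)$, we show that the weight on the right cluster exceeds $2d$, while the weight on all other clusters together is below $d$. The first bound pays for the rank of the right cluster, irrelevant features included. The second, together with $w_j\le1/2$, cannot pay for any wrong point.

**Lemma 2.** *Assume (A1), (A2) and $D_1<d$. If $U\cap I_l$ is spread for some $l$, then some pair $(i,t)$ succeeds.*

Stage 2 uses the fact that the irrelevant features of all remaining points lie in one space of dimension $D_1$. If many points remain, the irrelevant part of one can be cancelled by a small combination of the others.

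**Lemma 3.** *Under the assumptions of Theorem 1, Stage 2 never assigns a point wrongly. Let $J\subseteq U$ satisfy $|J|>72\sigma^2D_1$. If $J$ meets at most $q$ clusters, or if $q\ge64D_1$, then some point of $J$ is assigned.*

### 4.3 Random data and lower bounds

The adversary influences which points remain in $U$. We therefore need a tail bound strong enough for a union over all subsets.

**Lemma 4.** *A set of $t\ge C_1d$ independent uniform unit vectors in $\mathbb R^d$ fails to be spread with probability at most $\min\{4(d/t)^d,\ 2e^{-c_1t\sqrt d}\}$.*

For the lower bounds, we make two clean data sets indistinguishable.

**Lemma 5.** *If $\operatorname{rank}(A-A')\le D_1$, there is $X_O\in\mathbb R^{D_1\times N}$ such that $X_O^\top X_O+A^\top A=G(A,A')$, where $G$ is a fixed function that is symmetric in its two arguments.*

## 5 Conclusion and future work

When the basis is unknown, the number of tolerable irrelevant features is set by the subspace dimension. The constants in our sampling conditions are large and have not been optimized, and we report no experiments. Our method uses exact ranks, so a version that also tolerates small dense noise remains open. We also do not know whether the exact count $2D_1$ can be attained efficiently for dependent subspaces.

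# Supplementary Material

A single linear map sends every $x_i$ to $a_i$. Hence $Xc=x_i$ implies $Ac=a_i$. For $T'\subseteq T$, this map induces a surjection from $\operatorname{span}X_T/\operatorname{span}X_{T'}$ onto $\operatorname{span}A_T/\operatorname{span}A_{T'}$. Therefore

$$\operatorname{rk}(T)-\operatorname{rk}(T')\ge\operatorname{rank}A_T-\operatorname{rank}A_{T'}. \tag{6}$$

We also use $\operatorname{rk}(I_l)\le d+D_1$ throughout. We write $l(i)$ for the cluster of $i$, and $U_l=U\cap I_l$.

## S1 Proof of Theorem 1

### S1.1 Proof of Lemma 1

Form $T'\subseteq T$ by keeping $\min\{d,|T\cap I_l|\}$ points from each cluster. If $|T'|\ge2d$, then (A1) gives $\operatorname{rk}(T)\ge2d$. So $|T'|<2d$, the columns of $A_{T'}$ are independent, and at most one cluster has $d$ or more points in $T$.

Since the core is nonempty, $A_T$ has a nonzero null vector. Hence $T\ne T'$, and such a cluster $I_l$ exists. The set $T'$ consists of a basis of $S_l$ together with all of $T\setminus I_l$. The latter points are therefore independent modulo $S_l$, so every null vector of $A_T$ is supported in $I_l$. By (A1), a nonzero one has more than $d$ nonzero entries. Null vectors of $X_T$ are null vectors of $A_T$, and the lemma follows. ∎

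Now take two sets, each with at least $d$ points and each contained in a cluster. Their union has rank at most $d+D_1<2d$ if the clusters agree, and at least $2d$ otherwise. Thus, throughout Stage 1, each group lies in one cluster and has more than $d$ points, and distinct groups lie in distinct clusters.

### S1.2 Proof of Lemma 2

Let $T=U_l$, $t=|T|$ and $u=\sqrt{d/t}$.

**Choosing $i$.** Let $\Pi$ be the orthogonal projector onto the row space of $X_T$. Its trace is below $2d$. Some $i$ satisfying (5) therefore has
$$\Pi_{ii}\le \frac{2d}{0.9t}\le\frac94u^2.$$
Put $z=\Pi e_i$, extended by zeros to $U$. Then $X_Uz=x_i$, $\|z\|_2\le1.5u$ and $\|z\|_1\le1.5\sqrt d$. So $z$ is feasible for (1).

Let $c$ solve (1). Then $\|c\|_2\le1.5u$. Optimality also gives $\langle z-c,c\rangle\ge0$, which implies

$$\|c_{U\setminus T}\|_2^2+\|c_T-z_T/2\|_2^2\le\frac{\|z\|_2^2}4\le\frac9{16}u^2. \tag{7}$$

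Let $g=A_T^\top a_i$, so that $\|g\|_2^2\le1.1/u^2$. Take the inner product of $a_i$ with the equations $A_Uz=a_i$ and $A_Uc=a_i$. By (A2),

$$\langle g,z_T\rangle=1,\qquad\langle g,c_T\rangle\ge1-3\mu\sqrt d\ge0.99. \tag{8}$$

**Bounding $w(U\setminus T)$.** By (8) and Cauchy–Schwarz, $\|c_T-z_T/2\|_2^2\ge0.49^2u^2/1.1$. Then (7) gives $\|c_{U\setminus T}\|_2^2\le0.35u^2$, and so

$$w(U\setminus T)\le0.875\,d. \tag{9}$$

**Bounding $w(T)$.** Let $H=\{j\in T:5tc_j^2>1\}$ be the set of clipped weights. Then $|H|\le5t\|c\|_2^2\le12d$. By (5),
$$|\langle g_H,c_H\rangle|\le\frac1{50u}\cdot1.5u=0.03.$$
Hence $\langle g_{T\setminus H},c_{T\setminus H}\rangle\ge0.96$, and

$$w(T)\ge\frac52t\|c_{T\setminus H}\|_2^2\ge\frac52\cdot\frac{0.96^2}{1.1}\,d>2d. \tag{10}$$

**The minimizer.** Suppose $B=T^*\setminus T$ is nonempty. By (A1), any $d$ or fewer points outside $I_l$ are independent modulo $S_l$. By (6), deleting $B$ from $T^*$ lowers the rank by at least $\min\{d,|B|\}$. By (9), it lowers the weight by at most $\min\{0.875d,|B|/2\}$. This contradicts minimality. So $T^*\subseteq T$ and $\operatorname{rk}(T^*)<2d$.

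By (10), the minimum in (2) is negative. Thus $\operatorname{rk}(T^*)<w(T^*)\le|T^*|$, and the core of $T^*$ is nonempty. ∎

By Lemma 2 and (A3), Stage 1 ends with $|U_l|<m\le n$ for every $l$. Its output is pure, with groups $F_l=I_l\setminus U_l$.

### S1.3 Proof of Lemma 3

**No wrong assignment.** Let $j\in U_l$ and $p\ne l$. Suppose $c$ is feasible for (3) with value at most $1/8$. Then (A2) and (A4) give

$$1=\langle a_j,Ac\rangle\le\sigma\|c_U\|_2+\sqrt{2\rho}\,\|c_{F_l}\|_2+\mu\|c\|_1\le\sqrt{2\cdot\tfrac18}+\tfrac13<1,$$

which is a contradiction.

**Constructing a certificate.** By (A4), $A_{F_l}A_{F_l}^\top\succeq(\rho/4)I$ on $S_l$. So the pseudoinverse satisfies $\|A_{F_l}^+\|\le2/\sqrt\rho$. For $i\in J$, let $\gamma_i=A_{F_{l(i)}}^+a_i$, extended by zeros to $[N]$. Then $A\gamma_i=a_i$ and $\|\gamma_i\|_1\le2\sqrt d$.

The vectors $X(e_i-\gamma_i)$, $i\in J$, all lie in $R(\mathbb R^{D_1}\times\{0\})$. They are thus the columns of a matrix $Z$ of rank at most $D_1$. The projector onto the row space of $Z$ has a diagonal entry at most $D_1/|J|$, say at $j$. Let $\tau$ be its $j$th column. Then

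$$Z\tau=Ze_j,\qquad \sigma^2\|\tau\|_2^2\le\frac1{72},\qquad\|\tau\|_1\le\sqrt{D_1}.$$

Extend $\tau$ by zeros, and put $v=\sum_{i\in J}\tau_i\gamma_i$ and $c=\gamma_j+\tau-v$. Then $Xc=X\gamma_j+Z\tau=x_j$.

**Bounding its value.** For each $l$ we have $v_{F_l}=A_{F_l}^+A_{U_l}\tau_{U_l}$. Hence
$$\|v\|_2^2\le\frac{4\sigma^2\|\tau\|_2^2}{\rho}\le\frac1{18\rho}.$$
For $p=l(j)$, the value of $c$ in (3) is at most $\frac1{72}+\frac19=\frac18$.

**Bounding its $\ell_1$ norm.** If $J$ meets at most $q$ clusters, then $\|v\|_1\le\sqrt{qn}\,\|v\|_2\le\sqrt{qd}/4$. If instead $q\ge64D_1$, then $\|v\|_1\le2\sqrt{dD_1}\le\sqrt{qd}/4$. In both cases,

$$\|c\|_1\le3\sqrt d+\frac{\sqrt{qd}}4\le\frac{0.26}{\mu}<\frac1{3\mu}.$$

So $c$ is feasible, and $j$ is assigned. ∎

Theorem 1 follows by applying Lemma 3 to the points left unassigned, either within the chosen clusters or in the whole data set. ∎

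## S2 Proof of Theorem 2

Let $Y\in\mathbb R^{d\times t}$, $t\ge d$, have independent uniform unit columns. We use three standard facts, valid for all $s\ge0$.

- **(F1)** [16, Theorem 5.39] With probability at least $1-2e^{-c_0s^2}$, all $d$ singular values of $\sqrt d\,Y$ are within $C\sqrt d+s$ of $\sqrt t$.
- **(F2)** (Concentration on products of spheres [17].) If $\Pr(Y\in\mathcal G)\ge1/2$, then the Frobenius distance from $Y$ to $\mathcal G$ exceeds $s$ with probability at most $2e^{-c_0ds^2}$.
- **(F3)** [18] If $y$ is uniform on the unit sphere of $\mathbb R^k$ and $v$ is fixed, then $\Pr(|\langle y,v\rangle|>s\|v\|_2)\le2e^{-ks^2/2}$.

Let $d\le h\le t$. Apply (F1) with $s^2=Ch\log(et/h)$ to each of the at most $(et/h)^h$ sets of $h$ columns. This gives

$$\max_{|H|\le h}\|Y_H\|^2\le C\frac hd\log\frac{et}h, \tag{11}$$

except with probability at most $2(et/h)^{-h}\le2(d/t)^d$.

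### S2.1 Proof of Lemma 4

Let $\mathcal G$ be the closed set of matrices $Y'$ with unit columns such that

$$\|Y'\|^2\le1.01\,\frac td,\qquad\max_{|H|\le12d}\|Y'_H\|^2\le10^{-4}\,\frac td.$$

For large $C_1$, (F1) and (11) give $\Pr(Y\notin\mathcal G)\le4(d/t)^d\le1/2$. Every member of $\mathcal G$ is spread, which proves the first bound.

Take $s^2=10^{-6}t/\sqrt d$ in (F2). Except with probability $2e^{-c_1t\sqrt d}$, some $Y'\in\mathcal G$ satisfies $\|Y-Y'\|_F\le s$. Then

$$\|Y^\top Y-Y'^\top Y'\|_F\le2\|Y'\|s+s^2\le0.003\,\frac t{\sqrt d}.$$

At most $0.09t$ rows of this difference have norm above $0.01\sqrt{t/d}$. Every other row of $Y^\top Y$ has norm at most $1.015\sqrt{t/d}$. Its restriction to any $12d$ entries has norm at most $0.02\sqrt{t/d}$. These rows satisfy (5). ∎

### S2.2 Verifying the four conditions

**(A1).** The subspaces intersect pairwise trivially. In the random model this holds almost surely, since $\kappa\le c_0$ gives $D\ge2d$.

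Fix an index set as in (A1). For each of its subsets $T$ we have $\dim\sum_{i\in T}S_{l(i)}\ge|T|$. Rado's theorem [19] says that, under this condition, one can choose independent vectors, one from each $S_{l(i)}$. Some maximal minor is thus a nonzero polynomial that is homogeneous in each $y_i$. It is almost surely nonzero.

**(A2).** In the random model, points of different clusters are independent and uniform on the unit sphere of $\mathbb R^D$. By (F3), all their inner products have magnitude at most $\sqrt{6\log N/D}\le\mu$, except with probability $1/N$.

In the semi-random model, let $M=V_{l(i)}^\top V_{l(j)}$ and $s^2=10\log N/d$. Apply (F3) to $y_j$ against each row of $M$, and then to $y_i$ against $My_j$. This gives
$$|y_i^\top My_j|\le s^2\|M\|_F\le\mu,$$
except with probability $2(d+1)N^{-5}$. The union over all pairs has probability at most $1/N$.

In both models, $\kappa\le1/3000$ ensures $\mu\le1/(300\sqrt d)$.

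**(A3).** Let $m=\lceil C_1d\rceil$. For small $c_0$, the bounds on $\rho$ give $c_1\sqrt d\ge2\log(e\rho)$. For $t\ge m$ we have $\binom nt\le(e\rho)^t$. By Lemma 4, the failure probability is at most
$$L\sum_{t\ge m}2(e\rho)^{-t}\le4L\rho^{-d}.$$

**(A4).** Apply (F1), and (11) with $h=m$, to each cluster. For sufficiently large $\rho$, they give (A4) with $\sigma^2=C\log\rho\le\rho/4$, except with probability $4L\rho^{-d}$.

Theorem 1 now applies with $q=\lfloor1/(100\kappa^2)\rfloor$, and Theorem 2 follows. ∎

## S3 Proof of Theorem 3

By independence, some invertible linear map is an isometry on each $S_l$ and makes the subspaces mutually orthogonal. We absorb its inverse into $R$. We may therefore assume that the subspaces are orthogonal, so (A2) holds. Condition (A1) holds almost surely.

### S3.1 Part (a)

By Lemma 4, all clusters are spread, except with probability $4L\rho^{-d}$. By Lemma 2, Stage 1 cannot stop while an entire cluster is unlabelled. Its output is therefore pure, and the clean points of each $F_l$ span $S_l$. By Lemma 1, the moves based on (4) preserve purity.

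**Fewer than $d$ points remain in each cluster.** Suppose $t=|U_p|=\max_l|U_l|\ge d$. Consider (4) for $F_p$ and this $t$, and put $\theta=(d-\frac12)/t<1$.

By (6), deleting $T^*\setminus I_p$ lowers the rank by at least $\sum_{l\ne p}\min\{d,|T^*\cap I_l|\}$. Each nonzero term exceeds $\theta|T^*\cap I_l|$, because $|T^*\cap I_l|\le t$. So minimality forces $T^*\subseteq I_p$, and hence $\operatorname{rk}(F_p\cup T^*)<2d$.

Comparing $T^*$ with $U_p$ gives

$$\operatorname{rk}(F_p\cup T^*)-\operatorname{rk}(F_p)-\theta|T^*|\le D_1-\left(d-\tfrac12\right)<0.$$

Adding $T^*$ thus raises the rank by less than $|T^*|$. Some point of $T^*$ lies in the core and is moved. When the loop ends, therefore, $|U_l|<d$ for all $l$.

**The true group is admissible.** Let $j\in U_l$. By (A1), $a_j$ is not in the span of the other clean points of $U_l$. By orthogonality, adding the other clusters does not change this. So $x_j$ is not in the span of the corresponding observed points, and $F_l$ is admissible. In particular, no assignment is wrong.

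**Counting the unassigned points.** Each unassigned $j$ has an admissible group $F_{p(j)}$ with $p(j)\ne l(j)$. Hence the row space of $X$ contains a vector $u^{(j)}$, supported on $F_{p(j)}\cup\{j\}$, whose $j$th entry is $1$.

We claim that the vectors $u^{(j)}$ with $l(j)<p(j)$ are linearly independent modulo the row space of $A$. Suppose instead that a nontrivial combination $u=\sum_j\beta_ju^{(j)}$ equals $A^\top v$. Among the indices with nonzero coefficient, choose $j_0$ with the smallest cluster number $l=l(j_0)$. All these indices have $p(j)>l$, so $u$ vanishes on $F_l$. Thus $v\perp S_l$, and $u$ vanishes on all of $I_l$. But $u_{j_0}=\beta_{j_0}\ne0$. This proves the claim.

The row space of $A$ has codimension at most $D_1$ in that of $X$. So at most $D_1$ unassigned points have $l(j)<p(j)$. Reversing the order of the clusters gives the same bound for $l(j)>p(j)$. The total is at most $2D_1$. ∎

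### S3.2 Part (b)

**The method.** Let $P$ be the orthogonal projector onto the row space of $X$, that is, the shape interaction matrix of [15]. Let $\theta=\delta/(\rho\sqrt d)$, with a small universal $\delta>0$. Define

$$\mathcal N(i)=\{j:|P_{ij}|\ge\theta\},\qquad\operatorname{dist}(i,j)=|\mathcal N(i)\triangle\mathcal N(j)|.$$

While some remaining point has more than $n/2$ remaining points within distance $n/5$, use it as a centre. Remove all remaining points within distance $2n/5$ of that centre as one group.

**The clean projector.** Let $P^0$ project onto the row space of $A$. It is block diagonal, with blocks $Y^\top(YY^\top)^{-1}Y$, where $Y$ holds the vectors $y_j$ of one cluster. By (F1), $\|Y\|^2\le2\rho$ except with probability $2e^{-c_0n}$. Within a block, then, $P^0_{ij}=\langle v_i,y_j\rangle$ with $\|v_i\|_2\ge1/(2\rho)$.

For unit $v$, the density of $\sqrt d\langle v,y\rangle$ on $[-1,1]$ is bounded by a universal constant. Choose $\delta$ so that every slab $\{y:|\langle v,y\rangle|<4\delta/\sqrt d\}$ has probability at most $1/40$.

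Slabs have VC dimension $O(d)$. The VC bound [20, Section 8.3] and the bounded differences inequality show that their empirical measures deviate uniformly by at most $C\sqrt{d/n}+s$, except with probability $e^{-2ns^2}$. For large $\rho$, each such slab therefore holds at most $n/20$ points of each cluster. All these events hold except with probability $CL\rho^{-d}$. On them, all but $n/20$ entries in each row of each block have magnitude at least $2\theta$.

**The perturbation.** The matrix $P-P^0$ is a projector of rank at most $D_1$, so $\|P-P^0\|_F^2\le D_1$. Call $i$ *bad* if more than $n/20$ entries in row $i$ of $P-P^0$ have magnitude at least $\theta$, and *good* otherwise. The number $b$ of bad points satisfies

$$b\le\frac{20D_1}{n\theta^2}=\frac{20\rho D_1}{\delta^2}.$$

A good point has $|\mathcal N(i)\triangle I_{l(i)}|\le n/10$. Two good points are thus at distance at most $n/5$ if they share a cluster, and at least $9n/5$ otherwise. So each group contains good points of at most one cluster.

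**The groups.** Call a group *spurious* if all its members within $n/5$ of its centre are bad. There are at most $2b/n$ spurious groups. Set aside the clusters with a good point in a spurious group, and the clusters with at least $n/2$ bad points. Together they contain at most $4b$ points.

Any other cluster has more than $n/2$ good points, so the loop must remove one of them. The first group to do so is not spurious. Its centre is within $n/5$ of a good member, which must belong to this cluster. The group therefore takes all the good points of the cluster. The error is at most $5b\le C\rho D_1$. ∎

## S4 Proof of Theorem 4

### S4.1 Proof of Lemma 5

The quadratic form $\Delta=A'^\top A'-A^\top A$ vanishes on $\ker(A-A')$, which has codimension at most $D_1$. So $\Delta$ has at most $D_1$ positive eigenvalues. Write $\Delta=\Delta_+-\Delta_-$ for its positive and negative parts, and choose $X_O$ with $X_O^\top X_O=\Delta_+$. The matrix

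$$G(A,A')=A^\top A+\Delta_+=A'^\top A'+\Delta_-$$

is unchanged when $A$ and $A'$ are exchanged. ∎

### S4.2 The two constructions

Let $z$ be the true label vector. In each case we construct $(A',z')$ that is exchangeable with $(A,z)$ and has $\operatorname{rank}(A-A')\le D_1$. Take $X_O$ from Lemma 5, and let $R$ be an independent Haar orthogonal matrix.

Two matrices of the same size with the same Gram matrix differ by a left orthogonal factor. So the conditional law of $X$ depends only on $G(A,A')$. It follows that $(X,z,z')$ and $(X,z',z)$ have the same law. Consequently, *a requirement that no output can meet for both $z$ and $z'$ is met for $z$ with probability at most $1/2$.*

We also use the following observation. Fix an output and a matching for each of $z$ and $z'$. On the set of points placed correctly under both, $z$ and $z'$ induce the same partition.

**Part (a).** For each $s\le h$, choose $\lfloor n/2\rfloor$ points uniformly from each of $I_{2s-1}$ and $I_{2s}$, and exchange their labels. This defines $z'$. Keep every $y_i$, and set $a_i'=V_{z_i'}y_i$.

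The transition from $z$ to $z'$ is symmetric and independent of the $y_i$, so the pair is exchangeable. Every column of $A-A'$ lies in the range of one of the $h$ matrices $V_{2s-1}-V_{2s}$. Hence $\operatorname{rank}(A-A')\le hd\le D_1$.

Each of the first $2h$ clusters has at most $\lceil n/2\rceil$ points placed correctly under both labellings. The union of these clusters is the same for $z$ and $z'$. On this union, the two error counts sum to at least $2h\lfloor n/2\rfloor$. They cannot both be below $h\lfloor n/2\rfloor$.

**Part (b).** Choose $D_1$ disjoint pairs uniformly from $I_1\times I_2$. Within each pair, exchange both the columns and the labels. This again gives an exchangeable pair of data sets. Exchanging $i$ and $j$ changes $A$ by $(a_j-a_i)(e_i-e_j)^\top$, so $\operatorname{rank}(A-A')\le D_1$.

Since $D_1\le n/2$, at least $2D_1$ points fail to be placed correctly under both labellings. The two errors therefore cannot both be below $D_1$. Moreover, an output that is pure for both labellings leaves at least $2D_1$ points unlabelled. ∎

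**Proof of Remark 3.** Take $D_1=1$ in part (b), with exchanged pair $(i,j)$. The other members of the cluster of $i$ are $I_1\setminus\{i\}$ under $z$, and $I_2\setminus\{j\}$ under $z'$. These sets are disjoint, so the subspace detection property cannot hold for both labellings. A rotation-invariant method has the same output law when $R$ is replaced by the identity. It therefore fails with probability at least $1/2$ in the coordinate model of [1] as well. ∎
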